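# Non-asymptotic detection of arbitrary location mixtures of an arbitrary density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of deciding whether a sample comes from an unknown translate of a given density $\phi$ on $\mathbb R^d$, or from a mixture of its translates. Nothing is assumed on the mixing distribution. For every $\phi$, we build a level-$\alpha$ test that detects all mixtures at total variation distance at least $CL^6/\sqrt n$ from the null hypothesis. The constant $C$ depends only on the two error probabilities. The quantity $L$ is logarithmic in $n$ and in the number of cells needed to discretize $\phi$, and is $O(d\log(nd))$ under very weak conditions. Thus mixtures can be detected at a nearly parametric rate without differentiability or shape constraints, and with a polynomial dependence on the dimension. We then turn to the Hellinger distance, which governs sparse mixtures. For a large class of light-tailed densities, the same test is as powerful, up to logarithms, as a test that knows the alternative. For polynomial tails this is impossible, and we find the exact exponent of the loss.

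## 1. Introduction

Let $\phi$ be a known probability density on $\mathbb R^d$ and write $\phi_\mu=\phi(\cdot-\mu)$. We observe i.i.d. variables $X_1,\dots,X_n$ with density $f$. Set
$$
\mathcal F_0=\{\phi_\mu;\ \mu\in\mathbb R^d\},\qquad 
\mathcal F_1=\Big\{\phi*G=\int\phi_g\,dG(g);\ G\text{ a probability on }\mathbb R^d\Big\}.
$$
The problem is to test "$f\in\mathcal F_0$" against "$f\in\mathcal F_1\setminus\mathcal F_0$". Throughout, $\alpha\in\,]0,1[$ and $\beta\in\,]0,1-\alpha[$ are the prescribed first and second kind errors. With $h(f,f')=\|\sqrt f-\sqrt{f'}\|_2$, we measure the distance to the null hypothesis by
$$
\delta_1(f)=\inf_\mu\|f-\phi_\mu\|_1\qquad\text{or}\qquad \delta_h(f)=\inf_\mu h(f,\phi_\mu).
$$
By Le Cam's two-point bound, a level-$\alpha$ test can have power $1-\beta$ at $f$ only if
$$
\sqrt n\,\delta_h(f)\ge 1-\alpha-\beta, \tag{1.1}
$$
even when it is designed for this particular $f$. We ask how close a single test can come to this parametric limit over the infinite-dimensional set $\mathcal F_1$.

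Two-component mixtures have been studied extensively. When the null mean is known, the Gaussian detection boundary is due to Ingster [12] and Donoho and Jin [8]. Cai and Wu [5] treated other sparse models under asymptotic conditions on the likelihood ratio.

Our starting point is the work of Laurent, Marteau and Maugis-Rabusseau [14], who posed the problem for a general even density $\phi$ on $\mathbb R$ and unknown means. For Gaussian mixtures $(1-\varepsilon)\phi_{\mu_1}+\varepsilon\phi_{\mu_2}$ with $\mu_2-\mu_1$ bounded, they proved that the critical size of $\varepsilon(1-\varepsilon)(\mu_2-\mu_1)^2$ is $n^{-1/2}$. In that setting this quantity has the order of $\delta_1(f)$. They also showed that a test based on spacings reaches the sparse detection boundaries for the Gaussian and Laplace densities. Gaussian mixtures in higher dimension or with more components are considered in [15, 9].

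Less is known for a general mixing distribution. The limit law of the likelihood ratio has been obtained under regularity conditions [1, 10]. The closest result to ours is that of Jiang and Zhang [13]. They proved that for the univariate Gaussian density, the nonparametric likelihood ratio test works at a nearly parametric Hellinger separation. Their argument uses the very small metric entropy of Gaussian mixtures, and this property fails for other densities. For instance, Laplace mixtures include all smooth densities with $f''\le f$, a class that cannot be estimated at a parametric rate. The attainability of two-point bounds has also been studied for location estimation by Compton and Valiant [7].

We show that detection does not require $\mathcal F_1$ to be small. One test $\Psi_\alpha$ has the following properties.

- For **every** density $\phi$, every $d$ and every $G$, it detects $f=\phi*G$ as soon as $\delta_1(f)\ge C(\alpha,\beta)L^6/\sqrt n$, where $L$ is defined in Section 2.1 (Theorem 3.2).
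- For light-tailed positive densities, possibly multimodal or discontinuous, it attains (1.1) up to a power of $\log n$, simultaneously for all $G$ (Corollary 4.1).
- If $\phi(x)$ has order $(1+|x|)^{-d-\nu}$, the critical size of $\delta_h^2$ is $n^{-1+d/(2d+2\nu)}$, and $\Psi_\alpha$ attains it up to a power of $\log n$ (Theorem 4.2). For the Cauchy density this is $n^{-3/4}$.

In the dense Gaussian case, the proofs of [14] use a Taylor expansion whose first-order term is absorbed by the unknown mean and whose second-order term has a sign. We show that a similar structure exists without any derivative. A pigeonhole argument in the group of translations provides a "tangent space" of dimension $O(L)$. A convexity inequality then provides $O(L)$ statistics whose expectations can only decrease under mixing, by an amount that controls the remainder of the expansion.

The pigeonhole argument is the usual one for dissociated sets, see for instance [6]. Our use of it was suggested by work on the sparsification of Cayley graphs [3, 11].

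Section 2 describes the test. Sections 3 and 4 deal with dense and sparse mixtures. The proofs are in Section 5, and four lemmas are deferred to the Appendix.

*Notation.* We write $|x|$ for the sup norm on $\mathbb R^d$, $f(A)=\int_Af$, and $\hat f$ for the characteristic function. Unless stated otherwise, $C$ is a numerical constant that may change from line to line. For a finite family $\mathcal A$ of sets, let
$$
\Delta_{\mathcal A}(f,f')=\max_{A\in\mathcal A}\big|\sqrt{f(A)}-\sqrt{f'(A)}\big| .
$$
We have $\Delta_{\mathcal A}^2(f,f')\le h^2(f,f')\le\|f-f'\|_1$. Moreover, $\Delta_{\mathcal A}(f,f')\le t$ implies
$$
|f(A)-f'(A)|\le 2t\sqrt{f'(A)}+t^2,\qquad A\in\mathcal A. \tag{1.2}
$$

## 2. The testing procedure

### 2.1. Discretization of the density

Let $n\ge4$. Let $M$ be the smallest positive integer for which there is $r>0$ such that
$$
\sup_{|g|\le r}\|\phi_g-\phi\|_1\le\frac1{2dn}
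\quad\text{and}\quad
\phi(\Lambda^c)\le\frac1n,\qquad\text{where }\Lambda=[-Mr,Mr[^d. \tag{2.1}
$$
Such an integer exists for every density, because translation is continuous in $L^1$. Fix a corresponding $r$ and set
$$
N=(2M)^d,\qquad L=\log(nN)\ge2 .
$$
Consider the following condition.

**(A)** There are $a\in\,]0,1]$ and $H\ge1$ such that $\int|x|^a\phi\le H$, and $\|\phi_g-\phi\|_1\le H|g|^a$ for all $g$.

Under (A), Markov's inequality gives $M\le\lceil(2dn^2H^2)^{1/a}\rceil$, and hence
$$
L\le C\,\frac da\,\log(ndH). \tag{2.2}
$$
Condition (A) allows jumps, poles, infinitely many modes and heavy tails.

Let $\Gamma=(\mathbb Z/2M\mathbb Z)^d$, and define $\iota:\mathbb R^d\to\Gamma$ by $\iota(x)=\lfloor x/r\rfloor \bmod 2M$, coordinatewise. Denote by $\iota f$ the image of $f$ under $\iota$. The discrete version of $\phi$ is the probability vector
$$
P=\Big(1-\frac1n\Big)\iota\phi+\frac1{nN}\ \ge\ e^{-L}.
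$$

### 2.2. A test based on the level sets of scores

We equip $\mathbb R^\Gamma$ with the Euclidean structure $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, and write $\|\cdot\|_{k,P}$ for the norm of $L^k(P)$. For $g\in\Gamma$, let $T_gv=v(\cdot-g)$ and $D_g=T_g-I$. These operators commute, and the adjoint of $D_g$ is $D_{-g}=-T_{-g}D_g$. Put
$$
p=1+\frac1L,\qquad u=P^{p/2},\qquad \kappa(g)=\|D_g^2u\| .
$$
Since $e^{-L}\le P\le1$, we have
$$
P/e\le u^2\le P. \tag{2.3}
$$
The quantity $\kappa(g)$ plays the role of the squared distance between the means in [14].

We select elements $s_1,s_2,\dots$ of $\Gamma$ greedily. Let $\Sigma_0=\{0\}$. As long as $\Sigma_{j-1}\ne\Gamma$, let $s_j$ minimize $\kappa$ on $\Gamma\setminus\Sigma_{j-1}$, and set
$$
\Sigma_j=\Big\{\sum_{i\le j}\sigma_is_i;\ \sigma_i\in\{-1,0,1\}\Big\}.
$$
By Lemma A.1, the process stops after $m\le\log_2|\Gamma|\le 2L$ steps. Define
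$$
w_j=p\,P^{p/2-1}\,D_{-s_j}D_{s_j}u\quad(1\le j\le m),\qquad 
Z=\operatorname{span}\{D_{s_j}u/u;\ 1\le j\le m\}.
$$
The space $Z$ replaces the location scores $\partial_j\phi/\phi$. The functions $w_j$ replace the quadratic function behind the variance test of [14].

For $k=1,2$, let $\mathcal N_k$ be a $\frac14$-net of the unit sphere of $(Z,\|\cdot\|_{k,P})$, with at most $9^m$ points. Let $\mathcal B$ be the family of subsets of $\Gamma$ of the form
$$
\{w>y\}\ \text{ or }\ \{w<-y\},\qquad y\ge0,\quad w\in\{w_1,\dots,w_m\}\cup\mathcal N_1\cup\mathcal N_2 .
$$

We now return to $\mathbb R^d$. Let $\mathcal M=r\mathbb Z^d\cap2\Lambda$. Let $\mathcal S$ consist of the cubes $[-jr,jr]^d$ for $1\le j\le M$, and of the sets $\{\phi\le2^j/n\}$ for $0\le j\le n$. Define
$$
\mathcal A=\{\Lambda^c\}\cup\{\iota^{-1}(B);\ B\in\mathcal B\}\cup\{S+y;\ S\in\mathcal S,\ y\in\mathcal M\}.
$$
The last group of sets is only needed in Section 4. Each $w$ contributes at most $2(N+1)$ sets to $\mathcal B$, and $|\mathcal M|\le N^2$. Hence
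$$
\log(|\mathcal A|\,|\mathcal M|)\le CL. \tag{2.4}
$$

For $\mu\in\mathcal M$, let $\mathbb F_\mu$ be the empirical distribution of the variables $X_i-X_1-\mu$, $2\le i\le n$. Our test is
$$
\Psi_\alpha=\mathbf 1_{U_n>q_\alpha},\qquad U_n=\min_{\mu\in\mathcal M}\Delta_{\mathcal A}(\mathbb F_\mu,\phi),
$$
where $q_\alpha$ is the $(1-\alpha)$-quantile of $U_n$ when $f=\phi$.

### 2.3. First and second kind errors

The statistic $U_n$ depends only on differences of observations, so it has the same law for all $f\in\mathcal F_0$. Therefore $\Psi_\alpha$ has level $\alpha$ for every $n$. The next proposition reduces the study of its power to a deterministic question.

**Proposition 2.1.** *There is a constant $C(\alpha,\beta)\ge1$ such that the following holds with $t_n=C(\alpha,\beta)\sqrt{L/n}$. If $\mathbb P_f(\Psi_\alpha=0)>\beta$, then some translate $f'$ of $f$ satisfies $\Delta_{\mathcal A}(f',\phi)\le t_n$.*

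## 3. Dense mixtures

We use the minimax separation rates of [2]. Let $\underline\rho_1(\phi,n)$ be the infimum of the numbers $\rho>0$ for which some level-$\alpha$ test $T_\alpha$ satisfies
$$
\sup_{f\in\mathcal F_1,\ \delta_1(f)\ge\rho}\mathbb P_f(T_\alpha=0)\le\beta .
$$
We define $\underline\rho_h(\phi,n)$ in the same way from $\delta_h$.

### 3.1. Lower bounds

**Theorem 3.1.**

1. *If $\int\phi_g^2/\phi<\infty$ for some $g\neq0$, then $\underline\rho_1(\phi,n)\ge c(\alpha,\beta,\phi)/\sqrt n$, with $c(\alpha,\beta,\phi)>0$.*
2. *If $\phi$ is the standard Gaussian density and $d\le n^2$, then $\underline\rho_1(\phi,n)\ge c(\alpha,\beta)\,d^{1/4}/\sqrt n$, with $c(\alpha,\beta)>0$.*
3. *For every $n$, there is a density $\phi$ on $\mathbb R$ such that $\underline\rho_1(\phi,n)\ge e^{-5}$.*

The first two statements adapt arguments of [14] and [15]. The third shows that an upper bound must involve some measure of the complexity of $\phi$, even in dimension one.

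### 3.2. Upper bound for an arbitrary density

The following theorem is our main result.

**Theorem 3.2.** *There is a constant $C(\alpha,\beta)$, depending only on $\alpha$ and $\beta$, with the following property. Let $d\ge1$ and $n\ge4$, and let $\phi$ be any density on $\mathbb R^d$. If*
$$
\rho\ge C(\alpha,\beta)\,\frac{L^6}{\sqrt n},
$$
*then*
$$
\sup_{f\in\mathcal F_1,\ \delta_1(f)\ge\rho}\mathbb P_f(\Psi_\alpha=0)\le\beta .
$$

**Comments.** For a fixed density satisfying (A), the rate is $(\log n)^6/\sqrt n$. Neither the smoothness $a$ nor the dimension affects the power of $n$. By (2.2), the dimension enters polynomially and the constant $H$ only logarithmically.

The variance cannot give such a result. If $\phi$ is uniform on $[0,1]$ and $f=(\phi+\phi_\tau)/2$ with $0<\tau\le1$, then $\delta_1(f)=\tau$, while the variance increases only by $\tau^2/4$.

The core of the proof, Theorem 5.1, holds on any finite abelian group $\Gamma$. In the same way, it gives the rate $\log^6(n|\Gamma|)/\sqrt n$ for deciding whether a known distribution on $\Gamma$ has been corrupted by arbitrary independent additive noise.

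We do not know the best power of $L$. It is at least $1/4$, by Theorem 3.1(2) and (2.2). The test involves $e^{O(L)}$ sets, and we make no claim of computational efficiency in high dimension.

## 4. Sparse mixtures

A sparse mixture may be detectable although $\delta_1(f)\ll n^{-1/2}$, and the relevant distance is then $\delta_h$. In this section $\phi$ and $d$ are fixed. Besides (A), we assume that the order of magnitude of $\phi$ does not change too quickly.

**(B)** The density $\phi$ is positive, and there are $K\ge2$ and $b\ge0$ such that $K^{-1}\le\phi(y)/\phi(x)\le K$ whenever $|x-y|\le(1+|\log\phi(x)|)^{-b}$.

Conditions (A) and (B) hold for the Gaussian, Laplace, generalized Gaussian, logistic, Gumbel and Student densities, and for finite Gaussian mixtures. They still hold if one of these densities is multiplied by $e^{v}$ and renormalized, where $v$ is a bounded Hölder function or a finite combination of indicators of boxes.

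The tails enter through the volume
$$
V_n=\int\min\{1,n\phi(x)\}\,dx .
$$

**Theorem 4.1.** *Assume (A) and (B). There is $\gamma=\gamma(\phi)$ such that, for $n$ large enough, $\mathbb P_f(\Psi_\alpha=0)\le\beta$ for all $f\in\mathcal F_1$ satisfying*
$$
\delta_h^2(f)\ge(\log n)^\gamma\,\frac{\sqrt{V_n}}{n}.
$$

### 4.1. The light-tailed case

For every $R>0$, we have $V_n\le(2R)^d+n\,\phi(\{|x|>R\})$. This gives the following consequence.

**Corollary 4.1.** *Assume (A), (B), and $\int e^{|x|^c}\phi<\infty$ for some $c>0$. There is $\gamma=\gamma(\phi)$ such that, for $n$ large enough, $\mathbb P_f(\Psi_\alpha=0)\le\beta$ for all $f\in\mathcal F_1$ satisfying $n\,\delta_h^2(f)\ge(\log n)^\gamma$.*

In view of (1.1), this is an optimality statement for each alternative separately. If some level-$\alpha$ test detects a given mixture with $n_0$ observations, then $\Psi_\alpha$ detects it with $O(n_0\log^\gamma(2n_0))$ observations. This covers the dense and sparse regimes together, for any number of components. For the two-component Gaussian mixtures of the dense regime, the logarithmic factors in [14] remain smaller than ours.

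### 4.2. The heavy-tailed case

**Theorem 4.2.** *Let $\nu>0$, and assume that $\phi(x)(1+|x|)^{d+\nu}$ lies between two positive constants. There is $c=c(\alpha,\beta,\phi)>0$ such that, for $n$ large enough,*
$$
\underline\rho_h^2(\phi,n)\ge c\,n^{-1+\frac d{2(d+\nu)}} .
$$
*If (A) also holds, then $\Psi_\alpha$ attains this rate up to a power of $\log n$.*

For Cauchy mixtures, not knowing $G$ can therefore raise the required sample size from $n_0$ to about $n_0^{4/3}$.

We also obtain the worst possible price of adaptation. Since $\delta_h^2\le\delta_1$, Theorem 3.2 shows that $O(n_0^2\log^{12}(2n_0))$ observations suffice for every density satisfying (A). Letting $\nu\to0$ in Theorem 4.2 shows that the exponent $2$ cannot be lowered.

## 5. Proofs

### 5.1. A preliminary result

The construction of $u$, $\kappa$, $s_j$, $w_j$, $Z$ and $\mathcal B$ makes sense for any finite abelian group $\Gamma$, any $L\ge2$, and any probability vector $P\ge e^{-L}$ on $\Gamma$. In this setting, the $e^{O(L)}$ sets of $\mathcal B$ control the distance from $P$ to any mixture of its translates, and they do so linearly.

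**Theorem 5.1.** *Let $G$ be a probability on $\Gamma$ and $Q=\int T_gP\,dG(g)$. Assume that $\Delta_{\mathcal B}(Q,P)\le t$, where $t\ge e^{-L}$.*

*(a) We have $\|Q-P\|_1\le CL^{11/2}t$.*

*(b) If $K^{-1}P\le T_gP\le KP$ for $G$-almost all $g$, then $h(Q,P)\le CKL^{11/2}t$.*

The version on $\mathbb R^d$ is as follows.

**Corollary 5.1.** *Let $f=\phi*G$ satisfy $\Delta_{\mathcal A}(f,\phi)\le t$, where $t\ge n^{-1/2}$.*

*(a) We have $\|f-\phi\|_1\le CL^{11/2}t$.*

*(b) If $K^{-1}P\le T_{\iota(g)}P\le KP$ for $G$-almost all $g$, then $h(f,\phi)\le CKL^{11/2}t$.*

### 5.2. Proof of Theorem 5.1

We may assume $t\le1$. Put $\lambda_j=2\kappa(s_j)+t$.

**Step 1: mixed differences.** We show that for every $j\le m$,
$$
\int\|D_{s_j}D_gu\|^2\,dG(g)\le CL^{3/2}\lambda_jt. \tag{5.1}
$$
We drop the index $j$. Since $p\le2$ and $P\le1$, we have $\|w\|_{2,P}\le2\kappa(s)\le\lambda$. Let $B=\{|w|>\lambda/t\}$. Markov's inequality gives $P(B)\le t^2$. As $B$ is the union of two sets of $\mathcal B$, (1.2) gives $Q(B)\le8t^2$.

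Define $F_g=\mathbf 1_{B^c}T_gP$ and $\xi_g=\mathbf 1_BT_gu$, so that $F_g^{p/2}=T_gu-\xi_g$. By (2.3),
$$
\int\|\xi_g\|^2dG(g)\le Q(B)\le8t^2. \tag{5.2}
$$
With $J(F)=\|D_s(F^{p/2})\|^2$, Lemma A.2 reads
$$
\frac1{L+1}\,\|D_s(D_gu-\xi_g)\|^2\le J(F_g)-J(P)-\langle w,F_g-P\rangle. \tag{5.3}
$$
We integrate the right-hand side with respect to $G$. Because $\|D_sT_gu\|=\|D_su\|$,
$$
J(F_g)-J(P)=-2\langle D_{-s}D_sT_gu,\xi_g\rangle+\|D_s\xi_g\|^2\le2\kappa(s)\|\xi_g\|+4\|\xi_g\|^2 .
$$
By (5.2), the integral of this term is at most $C\lambda t$.

Next, let $v$ be the function $w$ clipped to $[-\lambda/t,\lambda/t]$. Then
$$
\int\langle w,F_g-P\rangle\,dG(g)=\langle v,Q-P\rangle-\langle v\mathbf 1_B,Q-P\rangle-\langle w\mathbf 1_B,P\rangle .
$$
In absolute value, the first term is at most $C\sqrt L\,\lambda t$, by Lemma A.4. The second is at most $(\lambda/t)(Q(B)+P(B))\le9\lambda t$. The third is at most $\|w\|_{2,P}\sqrt{P(B)}\le\lambda t$.

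Finally, $\|D_sD_gu\|^2\le2\|D_s(D_gu-\xi_g)\|^2+8\|\xi_g\|^2$. Together with (5.2) and (5.3), this proves (5.1).

**Step 2: the mean of $\kappa$.** Let $g$ satisfy $\kappa(g)\ge t$, and let $j$ be the index given by Lemma A.1. Then $\lambda_i\le3\kappa(g)$ for $i\le j$. By (A.1) and the Cauchy–Schwarz inequality,
$$
\kappa(g)^2\le\Big(\sum_{i\le j}\|D_{s_i}D_gu\|\Big)^2\le3m\,\kappa(g)\sum_{i\le m}\frac{\|D_{s_i}D_gu\|^2}{\lambda_i}.
$$
Hence, for all $g\in\Gamma$,
$$
\kappa(g)\le t+3m\sum_{i\le m}\frac{\|D_{s_i}D_gu\|^2}{\lambda_i}.
$$
Integrating, and using (5.1) and $m\le2L$, we get
$$
\int\kappa\,dG\le CL^{7/2}t. \tag{5.4}
$$

**Step 3: linearization.** Set $R_g=T_gP/P-1=(1+D_gu/u)^{2/p}-1$. By (A.3),
$$
\Big|R_g-\frac2p\,\frac{D_gu}u\Big|\le\Big(\frac{D_gu}u\Big)^2.
$$
By (A.2), there are therefore $z_g\in Z$ and $\rho_g\in\mathbb R^\Gamma$ such that
$$
|R_g-z_g|\le\frac{2|\rho_g|}u+\Big(\frac{D_gu}u\Big)^2,\qquad\|\rho_g\|\le m^2\kappa(g).
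$$
By (2.3), $\|v/u\|_{2,P}\le\sqrt e\,\|v\|$ for every $v$. Also $\|u\|\le1$, so $\|D_gu\|^2=\langle u,D_{-g}D_gu\rangle\le\kappa(g)$. It follows that
$$
\|R_g-z_g\|_{1,P}\le CL^2\kappa(g).
$$
Under the assumption of (b), we have $K^{-1}u\le T_gu\le Ku$, and Lemma A.3 gives
$$
\|R_g-z_g\|_{2,P}\le C(L^2+K)\kappa(g).
$$

Let $R=Q/P-1=\int R_g\,dG$ and $z=\int z_g\,dG\in Z$. Take $k=1$ for part (a) and $k=2$ for part (b). By (5.4), $\|R-z\|_{k,P}\le\eta_k$, where $\eta_1=CL^{11/2}t$ and $\eta_2=CKL^{11/2}t$, with $C\ge1$.

Choose $z'$, a nonnegative multiple of a point of $\mathcal N_k$, such that $\|z-z'\|_{k,P}\le\frac14\|z\|_{k,P}$. If $z=0$, take $z'=0$. Then
$$
\|R-z'\|_{k,P}\le\tfrac14\|R\|_{k,P}+\tfrac54\eta_k. \tag{5.5}
$$

**Step 4: conclusion.** For (a), we use the classical argument of [17]. By (1.2), $\langle\operatorname{sign}z',Q-P\rangle\le6t$. Thus
$$
\|R\|_{1,P}\le\langle\operatorname{sign}z',Q-P\rangle+2\|R-z'\|_{1,P}\le6t+\tfrac12\|R\|_{1,P}+\tfrac52\eta_1 .
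$$
Since $\|R\|_{1,P}=\|Q-P\|_1$, this proves (a).

For (b), note that $h(Q,P)\le\|R\|_{2,P}$. We may therefore assume $\|R\|_{2,P}\ge5\eta_2$. Let $v$ be $z'$ clipped to $[-K,K]$. Since $|R|\le K$, (5.5) gives $\|R-v\|_{2,P}\le\frac12\|R\|_{2,P}$. Consequently
$$
\langle v,Q-P\rangle=\sum vRP\ge\tfrac12\|R\|_{2,P}^2 .
$$
Lemma A.4 applies to $v$ with $\lambda=2\|R\|_{2,P}\ge Kt$. It yields $\|R\|_{2,P}\le C\sqrt L\,t$, which proves (b). ∎

### 5.3. Proof of Corollary 5.1

We may assume $t\le1$. Let $Q=\int T_{\iota(g)}P\,dG(g)$. If $g'=r\lfloor g/r\rfloor$, then $\iota\phi_{g'}=T_{\iota(g)}\iota\phi$. Together with (2.1) and $\|\iota\phi-P\|_1\le2/n$, this gives $\|\iota f-Q\|_1\le3/n$. Hence $\Delta_{\mathcal B}(Q,P)\le5t$.

Let $\bar Q$ be the density supported by $\Lambda$ that is constant on each cell $rk+[0,r[^d$ and satisfies $\iota\bar Q=Q$. Define $\bar P$ in the same way.

The first inequality of (2.1) also holds for $f$, because $f$ is a mixture of translates of $\phi$. Averaging $f$ over the cells along one coordinate therefore changes it by at most $1/(dn)$ in $L^1$. These $d$ averaging operators are contractions, so the full cell average $Ef$ satisfies $\|f-Ef\|_1\le1/n$.

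Moreover, $\|Ef-\bar Q\|_1\le2f(\Lambda^c)+3/n$, and $f(\Lambda^c)\le4t^2$ because $\Lambda^c\in\mathcal A$. Thus $\|f-\bar Q\|_1\le12t^2$, and likewise $\|\phi-\bar P\|_1\le12t^2$. We obtain
$$
\|f-\phi\|_1\le\|Q-P\|_1+24t^2,\qquad h(f,\phi)\le h(Q,P)+7t .
$$
It remains to apply Theorem 5.1. ∎

### 5.4. Proofs of Proposition 2.1 and Theorem 3.2

Let $\bar Y$ be the mean of $k$ independent Bernoulli variables with parameter $\theta$. The Kullback–Leibler divergence dominates $h^2$, so Chernoff's bound gives
$$
\mathbb P\big(|\sqrt{\bar Y}-\sqrt\theta|>x\big)\le2e^{-kx^2}.
$$
For $\eta\in\,]0,1[$, put $x_\eta^2=\log(2|\mathcal A||\mathcal M|/\eta)/(n-1)$. Conditioning on $X_1$, we find that with $\mathbb P_f$-probability at least $1-\eta$,
$$
\max_{\mu\in\mathcal M}\Delta_{\mathcal A}\big(\mathbb F_\mu,\ f(\cdot+X_1+\mu)\big)\le x_\eta. \tag{5.6}
$$

Suppose first that $f=\phi$. With probability at least $1-1/n$ we have $X_1\in\Lambda$, and then $|X_1+\mu|\le r$ for some $\mu\in\mathcal M$. By (2.1) and (5.6), $q_\alpha\le x_{\alpha/2}+n^{-1/2}$ if $n\ge2/\alpha$. If $n<2/\alpha$, then $q_\alpha\le1\le\sqrt{2/(\alpha n)}$.

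Now let $f$ satisfy $\mathbb P_f(\Psi_\alpha=0)>\beta$. The event $\{U_n\le q_\alpha\}$ then meets the event (5.6) with $\eta=\beta$. So some translate $f'$ of $f$ satisfies $\Delta_{\mathcal A}(f',\phi)\le q_\alpha+x_\beta$. By (2.4), this proves Proposition 2.1.

If moreover $f\in\mathcal F_1$, then $f'\in\mathcal F_1$, and Corollary 5.1(a) gives
$$
\delta_1(f)\le\|f'-\phi\|_1\le CL^{11/2}t_n .
$$
This proves Theorem 3.2. ∎

### 5.5. Proof of Theorem 3.1

We use the second moment method, as in [2]. Let $\mathcal L$ be the likelihood ratio of the sample with respect to $\mathbb P_\phi$, averaged over a prior on the alternatives. If
$$
\mathbb E_\phi\mathcal L^2<1+4(1-\alpha-\beta)^2, \tag{5.7}
$$
then every level-$\alpha$ test has a second kind error larger than $\beta$ at one of these alternatives.

For $f=(1-\varepsilon)\phi+\varepsilon\phi_g$ and any $\omega\in\mathbb R^d$, we have
$$
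\delta_1(f)\ge|\hat\phi(\omega)|-|\hat f(\omega)|\ge\varepsilon(1-\varepsilon)\big(1-\cos(\omega\cdot g)\big)\,|\hat\phi(\omega)|. \tag{5.8}
$$

*Statement 1.* Take $\varepsilon=c/\sqrt n$. Then $\mathbb E_\phi\mathcal L^2\le\exp(c^2\int\phi_g^2/\phi)$, so (5.7) holds for small $c$. Apply (5.8) with $\omega$ a small fixed multiple of $g$.

*Statement 2.* Following [15], let $g$ and $g'$ be independent and uniform on $\{\pm d^{-1/2}\}^d$, and take $\varepsilon=c\,d^{1/4}/\sqrt n$. Then
$$
\mathbb E_\phi\mathcal L^2=\mathbb E\big[1+\varepsilon^2(e^{g\cdot g'}-1)\big]^n\le\mathbb E\exp\big(2c^2\sqrt d\,|g\cdot g'|\big).
$$
By Hoeffding's inequality, the right-hand side tends to $1$ as $c\to0$, uniformly in $d$. Apply (5.8) with $\omega=g$.

*Statement 3.* Let $\phi$ be the density of $U+\sum_{l=1}^k2^lY_l$. Here $U$ is uniform on $[0,1]$, the $Y_l$ are Poisson with mean $1$, and all these variables are independent. Put $f_j=(\phi+\phi_{2^j})/2$, with $j$ uniform on $\{1,\dots,k\}$.

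At $\omega=\pi2^{-j}$, we have $\hat f_j(\omega)=0$ and
$$
|\hat\phi(\omega)|\ge\tfrac12\exp\Big(-\sum_{i\ge0}\big(1-\cos(\pi2^{-i})\big)\Big)\ge e^{-5}.
$$
Hence $\delta_1(f_j)\ge e^{-5}$.

Observing $(U,Y_1,\dots,Y_k)$ can only increase the second moment. In this larger experiment, the likelihood ratio of one observation under the $j$th alternative is $(1+Y_j)/2$. Thus $\mathbb E_\phi\mathcal L^2\le1+(5/4)^n/k$, and (5.7) holds for large $k$. ∎

### 5.6. Proof of Theorem 4.1

We write $x\lesssim y$ if $x\le(\log n)^\gamma y$ for $n$ large enough. The exponent $\gamma$ depends only on $\phi$, and the threshold on $n$ only on $(\phi,\alpha,\beta)$. We may assume that $K$ is a power of $2$. Note that $V_n\ge\int\min(1,\phi)>0$.

By Proposition 2.1, it suffices to prove that
$$
f=\phi*G\ \text{ and }\ \Delta_{\mathcal A}(f,\phi)\le t_n\qquad\Longrightarrow\qquad h^2(f,\phi)\lesssim\sqrt{V_n}/n .
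$$

**Step 0: consequences of the assumptions.** By (2.2), $L=O(\log n)$, so $t_n\lesssim n^{-1/2}$. Integrating the lower bound in (B) over $y$ shows that $\phi$ is bounded.

For all $s,R>0$, we have $\phi(\{\phi\le s\})\le s(2R)^d+HR^{-a}$. We can therefore choose $\eta\le1/n$, equal to a fixed negative power of $n$, such that
$$
\phi(\{\phi\le\eta\})\le\frac1{nN}. \tag{5.9}
$$
Let $\ell=(\log n)^{-b-1}$. For large $n$, condition (B) at the point $y$ gives
$$
|x-y|\le10\ell\quad\Longrightarrow\quad\phi(y)\le K\phi(x)\ \text{ or }\ \phi(y)\le\eta. \tag{5.10}
$$
Since $\|\phi_g-\phi\|_1\ge|\hat\phi(\omega)|\,|1-e^{i\omega\cdot g}|$, we have $r=O(1/n)$. Since $\phi>0$, we have $Mr\to\infty$. So we may assume $r\le\ell$ and $Mr\ge10\ell$.

**Step 1: moments of $G$.** Corollary 5.1(a) gives $\|f-\phi\|_1\lesssim n^{-1/2}$. Fix $c>0$ such that $|\hat\phi(\omega)|\ge1/2$ for $|\omega|\le c$. For these $\omega$,
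$$
|1-\hat G(\omega)|\lesssim n^{-1/2}.
$$
Averaging the real part over each coordinate segment of length $c$ gives $\int\min(1,|g|^2)\,dG\lesssim n^{-1/2}$. Using also the imaginary part at the endpoints of these segments, we obtain
$$
\varepsilon:=G(\{|g|>\ell\})\lesssim n^{-1/2},\qquad
\int_{|g|\le\ell}|g|^2dG+\Big|\int_{|g|\le\ell}g\,dG\Big|\lesssim n^{-1/2}. \tag{5.11}
$$
Define
$$
f_1=\int_{|g|>\ell}\phi_g\,dG(g),\qquad f_*=f-f_1,\qquad f_0=f_*+\varepsilon\phi .
$$
Then $f_0\in\mathcal F_1$, and its mixing distribution is supported by $\{|g|\le\ell\}$.

**Step 2: bounds on $f_1$.** Let $S\in\mathcal S$ and $y\in\Lambda$. Suppose that the sets $S^-$ and $S^+$ satisfy
$$
S^-+[-\ell,\ell]^d\subset S+y,\qquad S+y+[-2\ell,2\ell]^d\subset S^+ .
$$
We claim that
$$
f_1(S^-)\lesssim\sqrt{\phi(S^+)/n}+1/n. \tag{5.12}
$$

Let $\zeta$ be a fixed smooth density supported by $[-1,1]^d$, and let $\theta=\mathbf 1_{S+y}*\ell^{-d}\zeta(\cdot/\ell)$. Then $\mathbf 1_{S^-}\le\theta\le\mathbf 1_{S^+}$, so
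$$
f_1(S^-)\le\int\theta(f-\phi)-\int\theta(f_0-\phi)+\varepsilon\,\phi(S^+).
$$
The first term is an average of the quantities $(f-\phi)(S+y+v)$ with $|v|\le\ell$. By (2.1), replacing $y+v$ by a point $y'\in\mathcal M$ at distance at most $r$ changes such a quantity by at most $1/n$. Since $S+y'\in\mathcal A$ and $S+y'\subset S^+$, (1.2) bounds the first term by $2t_n\sqrt{\phi(S^+)}+t_n^2+1/n$.

For the second term, we write
$$
\int\theta(f_0-\phi)=\int_{S^+}\phi(x)\int_{|g|\le\ell}\big(\theta(x+g)-\theta(x)\big)\,dG(g)\,dx .
$$
The first two derivatives of $\theta$ are $O(\ell^{-2})$. By Taylor's formula and (5.11), the absolute value of this term is $\lesssim n^{-1/2}\phi(S^+)$. The third term satisfies the same bound. As $\phi(S^+)\le1$, the claim follows.

We apply (5.12) in two ways. First, let $x\in\Lambda$ satisfy $\phi(x)>1/n$. Take $y=x$ and $S=[-jr,jr]^d$ with $2\ell\le jr\le3\ell$. Let $S^-$ and $S^+$ be the cubes centered at $x$ with half-sides $\ell$ and $5\ell$. By (5.10), $\phi(S^+)\le K\phi(x)$, and $f_1(x)\le Kf_1(x')+\eta$ for all $x'\in S^-$. Hence
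$$
f_1(x)\lesssim\sqrt{\phi(x)/n}. \tag{5.13}
$$

Second, let $s=2^j/n\le2\|\phi\|_\infty$ with $j\ge0$. By (5.10), we may take $y=0$ and
$$
S^-=\{\phi\le s\},\qquad S=\{\phi\le Ks\},\qquad S^+=\{\phi\le K^2s\}.
$$
Since $\phi(S^+)\le K^2sV_n$, we get
$$
f_1(\{\phi\le s\})\lesssim\sqrt{sV_n/n}. \tag{5.14}
$$

**Step 3: the distance between $f$ and $f_0$.** By (5.10) and (5.11), $f_*\ge\phi/(2K)$ on $\{\phi>1/n\}$. We use the inequality $(\sqrt{x+y}-\sqrt x)^2\le\min(y,y^2/x)$ for $x,y\ge0$. It gives
$$
h^2(f,f_*)\le f(\Lambda^c)+f_1(\{\phi\le1/n\})+2K\int_{\Lambda\cap\{\phi>1/n\}}\frac{f_1^2}\phi .
$$
The first term is at most $4t_n^2$. The second is $\lesssim\sqrt{V_n}/n$, by (5.14). We split the integral into $O(\log n)$ layers $\{s/2<\phi\le s\}$ with $s=2^j/n$. By (5.13) and (5.14), each layer contributes
$$
\lesssim(ns)^{-1/2}\sqrt{sV_n/n}=\sqrt{V_n}/n .
$$
In the same way, since $\phi(\{\phi\le1/n\})\le\min(1,V_n/n)\le\sqrt{V_n/n}$,
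$$
h^2(f_0,f_*)\le2K\varepsilon^2+\varepsilon\,\phi(\{\phi\le1/n\})\lesssim\sqrt{V_n}/n .
$$
Therefore $h^2(f,f_0)\lesssim\sqrt{V_n}/n$.

**Step 4: the distance between $f_0$ and $\phi$.** Let $|g|\le\ell$ and $g'=r\lfloor g/r\rfloor$. By (5.10),
$$
\phi_{\pm g'}\le K\phi+\phi_{\pm g'}\mathbf 1_{\phi_{\pm g'}\le\eta}.
$$
Taking images under $\iota$ and using (5.9), we get $T_{\pm\iota(g)}\iota\phi\le K\iota\phi+1/(nN)$. Since $K\ge2$, this implies $K^{-1}P\le T_{\iota(g)}P\le KP$.

Moreover, $\Delta_{\mathcal A}(f_0,\phi)\le t_n+h(f,f_0)$. Corollary 5.1(b), applied to $f_0$, yields $h^2(f_0,\phi)\lesssim\sqrt{V_n}/n$. The triangle inequality concludes the proof. ∎

### 5.7. Proof of Theorem 4.2

Condition (B) holds with $b=0$, and $V_n$ has order $n^{d/(d+\nu)}$. The upper bound thus follows from Theorem 4.1. We prove the lower bound. Here the constants may depend on $\phi$, and $n$ is large.

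Let $R=n^{1/(d+\nu)}$, $W=\mathbb Z^d\cap[R,2R]^d$ and $k=\lfloor cR^{d/2}\rfloor$. Choose disjoint subsets $W_1,\dots,W_k$ of $W$, each with at least $|W|/(2k)$ points. Let the $\theta_i$ be independent, with $\theta_i$ uniform on $W_i$, and put
$$
f_\theta=\phi+\frac{A_0}n\sum_{i=1}^k(\phi_{\theta_i}-\phi)\in\mathcal F_1 .
$$
We first choose the constant $A_0$, and then $c$.

**Separation.** Fix $\mu_0$ such that $h(\phi,\phi_\mu)\ge1$ for $|\mu|\ge\mu_0$. For these $\mu$,
$$
h(f_\theta,\phi_\mu)\ge1-\sqrt{2A_0k/n}\ge1/2 .
$$
For $|\mu|\le\mu_0$, consider $S=\bigcup_i(\theta_i+[0,1[^d)$. We have $\phi_\mu(S)\le C_1k/n$ and $f_\theta(S)\ge A_0\,\phi([0,1[^d)\,k/n$. We choose $A_0$ so that $f_\theta(S)\ge4C_1k/n$. It follows that $\delta_h^2(f_\theta)\ge C_1k/n$, which has the required order.

**Second moment.** Let $\psi(z)=\int\phi(x)\phi(x+z)\,dx$. The tail assumption gives $\Sigma:=\sum_{z\in\mathbb Z^d}\psi(z)<\infty$.

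Let $z,z'\in W$. On $\{|x|\le4R\}$ we have $1/\phi\le Cn$. On the complement we have $\phi_z\phi_{z'}/\phi\le C\phi$, and the integral of $C\phi$ over this set is at most $1$. Hence
$$
\int\frac{\phi_z\phi_{z'}}\phi-1\le Cn\,\psi(z-z').
$$
Let $\theta'$ be an independent copy of $\theta$, and set $F(z)=\sum_j\psi(z-\theta_j')$. Then
$$
\mathbb E_\phi\mathcal L^2=\mathbb E\Big(\int\frac{f_\theta f_{\theta'}}\phi\Big)^n\le\mathbb E\prod_{i=1}^k\exp\big(CA_0^2F(\theta_i)\big).
$$
The $\theta'_j$ are distinct, so $F\le\Sigma$ on $\mathbb Z^d$. Thus $\exp(CA_0^2F)\le1+C'F$ there. Also $\sum_{z\in\mathbb Z^d}F(z)=k\Sigma$. Conditioning on $\theta'$, we obtain
$$
\mathbb E_\phi\mathcal L^2\le\exp\Big(C'\,\frac{2k}{|W|}\,k\Sigma\Big)\le e^{C''c^2}.
$$
So (5.7) holds for $c$ small enough. ∎

## Appendix: Lemmas for the upper bounds

We work in the setting of Theorem 5.1. The first lemma is our substitute for Taylor's formula.

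**Lemma A.1.** *We have $2^m\le|\Gamma|$. Every $g\in\Gamma$ can be written $g=\sum_{i\le j}\sigma_is_i$, with $0\le j\le m$, $\sigma_i\in\{-1,0,1\}$, and $\kappa(s_i)\le\kappa(g)$ for all $i\le j$. For this representation,*
$$
\kappa(g)\le\sum_{i\le j}\|D_{s_i}D_gu\|, \tag{A.1}
$$
$$
\Big\|D_gu-\sum_{i\le j}\sigma_iD_{s_i}u\Big\|\le m^2\kappa(g). \tag{A.2}
$$

*Proof.* Suppose that two distinct subsets of $\{s_1,\dots,s_m\}$ have the same sum. The largest index $i$ in their symmetric difference then satisfies $s_i\in\Sigma_{i-1}$, which is impossible. Hence $2^m\le|\Gamma|$.

Given $g$, let $j$ be the smallest index such that $g\in\Sigma_j$. For $i\le j$, we have $g\notin\Sigma_{i-1}$, and therefore $\kappa(s_i)\le\kappa(g)$.

For every $v$, we have $\|D_{x+y}v\|\le\|D_xv\|+\|D_yv\|$ and $\|D_{-x}v\|=\|D_xv\|$. Taking $v=D_gu$ gives (A.1).

For (A.2), note that
$$
\|D_xD_yu\|^2=\langle D_{-x}D_xu,D_{-y}D_yu\rangle\le\kappa(x)\kappa(y).
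$$
Let $g_i=\sum_{l\le i}\sigma_ls_l$. The identity $D_{x+y}=D_x+D_y+D_xD_y$ gives
$$
D_gu=\sum_{i\le j}D_{\sigma_is_i}u+\sum_{i\le j}D_{g_{i-1}}D_{\sigma_is_i}u .
$$
The $i$th term of the second sum has norm at most $\sum_{l<i}\|D_{s_l}D_{s_i}u\|\le(i-1)\kappa(g)$. Since $D_{-s}=-D_s-D_sD_{-s}$, we also have $\|D_{\sigma_is_i}u-\sigma_iD_{s_i}u\|\le\kappa(g)$. The total error is at most $\frac12j(j+1)\kappa(g)$. ∎

The convexity of the functional $J$ below is known, see [4]. For $p=1$, it is a discrete form of the convexity of Fisher information. We need the explicit remainder, which is the reason for taking $p>1$.

**Lemma A.2.** *Let $1<p\le2$ and $\chi(y)=\frac p2(y_+^{2/p}-1)-(y-1)$. Then*
$$
0\le2\chi(y)\le(y-1)^2/p,\qquad y\in\mathbb R. \tag{A.3}
$$
*Let $s\in\Gamma$, $J(F)=\|D_s(F^{p/2})\|^2$ and $w=pP^{p/2-1}D_{-s}D_su$. For every $F:\Gamma\to[0,\infty[$,*
$$
J(F)-J(P)-\langle w,F-P\rangle\ge\Big(1-\frac1p\Big)\|D_s(F^{p/2}-u)\|^2 .
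$$

*Proof.* The function $\chi$ is convex, with minimum $0$ at $y=1$. For $y\ge0$, the weighted arithmetic–geometric mean inequality gives $y^{2/p}\le(2-2/p)y+(2/p-1)y^2$. Hence
$$
2\chi(y)\le(2-p)(y-1)^2\le(y-1)^2/p .
$$
For $y<0$, we have $2\chi(y)=2(1-y)-p\le(1-y)^2/p$. This proves (A.3).

Put $v=F^{p/2}$. Since $pP^{p/2-1}(F-P)=2(v-u)+2u\chi(v/u)$, we have
$$
J(F)-J(P)-\langle w,F-P\rangle=\|D_s(v-u)\|^2-2\big\langle D_su,\ D_s[u\chi(v/u)]\big\rangle .
$$
We bound the last inner product term by term. Let $(u_1,v_1)$ and $(u_2,v_2)$ be the values of $(u,v)$ at the two points $x$ and $x-s$. If $u_1=u_2$, the term vanishes, so we label the points in such a way that $u_1>u_2$.

Let $y=(v_1-v_2)/(u_1-u_2)$. Then $v_1/u_1$ is the convex combination of $v_2/u_2$ and $y$ with weights $u_2/u_1$ and $1-u_2/u_1$. By convexity and (A.3),
$$
2(u_1-u_2)\Big[u_1\chi\Big(\frac{v_1}{u_1}\Big)-u_2\chi\Big(\frac{v_2}{u_2}\Big)\Big]
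\le2(u_1-u_2)^2\chi(y)\le\frac1p\big[(v_1-u_1)-(v_2-u_2)\big]^2 .
$$
Summing over $x$ gives the result. ∎

The next lemma is a discrete analogue of an inequality of Lions and Villani [16].

**Lemma A.3.** *If $K^{-1}u\le T_gu\le Ku$, then $\|(D_gu)^2/u\|\le3K\kappa(g)$.*

*Proof.* Let $v=D_gu$ and $I=\sum v^4/(u\,T_gu)$. Both $\|v^2/u\|$ and $\|v^2/T_gu\|$ are at most $\sqrt{KI}$. We sum by parts and use $|x^3-y^3|\le\frac32|x-y|(x^2+y^2)$:
$$
I=-\langle v^3,D_g(1/u)\rangle=-\langle D_{-g}(v^3),1/u\rangle
\le\tfrac32\|D_{-g}v\|\Big(\Big\|\frac{v^2}u\Big\|+\Big\|\frac{v^2}{T_gu}\Big\|\Big)\le3\kappa(g)\sqrt{KI}.
$$
Thus $\sqrt{KI}\le3K\kappa(g)$. ∎

**Lemma A.4.** *Assume that $\Delta_{\mathcal B}(Q,P)\le t$, where $e^{-L}\le t\le1$. Let $v$ be a function whose level sets $\{\pm v>y\}$, $y\ge0$, are empty or belong to $\mathcal B$. If $\|v\|_{2,P}\le\lambda$ and $\max|v|\le\lambda/t$, then*
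$$
|\langle v,Q-P\rangle|\le C\sqrt L\,\lambda t .
$$

*Proof.* By (1.2) and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
|\langle v_+,Q-P\rangle|&\le\int_0^{\lambda/t}\Big(2t\sqrt{P(v>y)}+t^2\Big)dy\\
&\le3\lambda t+2t\Big(\int_0^\infty yP(v>y)\,dy\Big)^{1/2}\Big(\int_\lambda^{\lambda/t}\frac{dy}y\Big)^{1/2}\le(3+\sqrt{2L})\,\lambda t .
\end{aligned}
$$
The same bound holds for $v_-$. ∎
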